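# Exploration Delay in Online Collaborative Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A news feed learns the value of an item by showing it to someone. Until then, it can only recommend the item blindly. We ask how this delay limits recommendation on a given access graph, in the infinite-horizon model of Banerjee, Sanghavi and Shakkottai. With $r$ recommendations per visit, the known guarantee is of order $r/Z_{\max}$, where $Z_{\max}$ is an inverse-degree parameter of the graph.

We introduce a parameter $\Gamma$, computable by linear programming, which balances the exploration a user performs against the exploration she waits for. When values may depend on posting times, the optimal worst-user competitive ratio is $\Theta(\Gamma)$ on every graph, and a preemptive latest-first policy attains it. For $Z_{\max}\ge r$, the parameter lies between $r/Z_{\max}$ and $\sqrt{r/Z_{\max}}$, and both extremes occur.

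When values are fixed in advance as one sequence per stream, as in the original model, $\Gamma$ still gives the optimal worst-case ratio up to logarithmic factors. However, such an adversary cannot keep its streams synchronized. We show that the optimal long-run ratio against it is $\Theta(\min\{1,r/d^*\})$, where $d^*$ is the makespan of the graph. This can be polynomially larger than $\Gamma$.

## 1. Introduction

The users of a news feed screen content for one another. A user who follows many sources cannot sample everything they post, so she relies on other followers to view items first. This help is useful only if it is prompt, because her best item may have appeared moments before her visit.

Banerjee, Sanghavi and Shakkottai (2016), henceforth BSS, model a feed by a bipartite access graph between users and item-classes. Items have arbitrary values, which one showing reveals. For a static pool of items, BSS obtain a competitive ratio of order $r/d^*$ by dividing the items evenly among the users. For Poisson streams of items and visits, they obtain the weaker order $r/Z_{\max}$. All their converse results concern the static pool. This suggests a question: *what does it cost, on a given graph, that exploration takes time?*

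Consider one hub user who follows $n$ classes, each of which has one other devoted reader, and let $r=1$. The two bounds above suggest ratios of order $1$ and $1/n$. An item of age $a<1$ has met its devoted reader with probability about $a$. The hub has about $an$ items this young, so a blind guess among them succeeds with probability about $1/(an)$. Both chances are $n^{-1/2}$ at age $a=n^{-1/2}$, and this turns out to be the correct order.

We solve the corresponding problem for all graphs. Three lessons emerge.

- *Delay is a separate constraint from load.* Assigning a class to a few idle users balances the load, but makes its other followers wait.
- *Latest-first scheduling reconciles the two.* Its expected delay is proportional to the size of each exploration task, however varied the tasks are.
- *Timing matters.* Values tied to outside events impose a permanent cost for delay. Values fixed stream by stream impose only a temporary one.

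### 1.1. Summary of Our Contributions

We consider *timed* values, which may depend on the posting history, and the *indexed* values of BSS. For every graph and every $r$, the optimal ratios are as follows, where $\Delta$ is the largest user degree.

| Values | Worst case over time | Long run |
|---|---|---|
| Timed | $\Theta(\Gamma)$ | $\Theta(\Gamma)$ |
| Indexed | between $\Omega(\Gamma)$ and $O(\Gamma\log^2(2\Delta))$ | $\Theta(\min\{1,r/d^*\})$ |

1. *Exploration via latest-first stacks* achieves $\Gamma/47$ against timed values (Theorem 1). Up to constants this is never below the guarantee of BSS, and it can be as large as its square root.
2. *Exploration via balanced latest items* achieves $\Omega(\min\{1,r/d^*\})$ against indexed values after a polynomial warm-up (Theorem 2).
3. *Converse results* give the upper bounds in the table, for all algorithms and on each individual graph (Theorems 3–5).

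## 2. The Timed-Value Setting

### 2.1. System Model

**Access Graph:** A finite bipartite graph $G(N_U,N_C,E)$ joins $n_U$ users to $n_C$ item-classes. We write $\mathcal N(\cdot)$ for neighborhoods and $d_c\ge1$ for the degree of class $c$. Let
$$Z_{\max}=\max_u\sum_{c\in\mathcal N(u)}d_c^{-1}.$$
The makespan $d^*$ is the least $d$ for which each class can be assigned to one neighboring user, with no user receiving more than $d$ classes.

**User/Item Dynamics:** The system is empty at time $0$. Each class posts items, and each user visits, according to independent Poisson processes of rate $1$. An item remains available for a lifetime $\tau\ge1$. A visitor is shown at most $r$ available items from neighboring classes, and earns the sum of their values.

An item is *explored* once it has been shown, and its value is then known. The algorithm knows $G$, observes all postings and visits, and may randomize.

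**Reward Function:** Values are positive. Ties are broken by a fixed order on classes and item indices.

- Values are *indexed* if the $k$th item of class $c$ has value $V_c(k)$, for sequences fixed in advance.
- Values are *timed* if the value of an item is a fixed function of the times and classes of all postings up to its own.

Indexed values are a special case of timed values. Neither kind depends on visits or on the algorithm's coins.

**Objective:** Run the system to time $t$, and insert a visit by $u$ at that time. Let $R(u,t)$ be her reward, and let $R^*(u,t)$ be the total value of her best $r$ available items. With $0/0=1$, define
$$\gamma^{\mathcal A}_{\rm tim}(t)=\inf_{\text{timed }V}\ \min_{u}\ \mathbb E\left[\frac{R(u,t)}{R^*(u,t)}\right],$$
and define $\gamma^{\mathcal A}_{\rm ind}(t)\ge\gamma^{\mathcal A}_{\rm tim}(t)$ in the same way. The two columns of the table refer to $\inf_t$ and $\liminf_{t\to\infty}$.

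This makes explicit the worst-user objective described by BSS. Their formula instead labels visits by a running count and leaves the visitor random; we return to it in Section 5.

### 2.2. Exploration via Latest-First Stacks

**Definition 1 (Load and Backlog).** A *plan* $y$ gives each class $c$ a probability vector $y_c=(y_{vc})_{v\in\mathcal N(c)}$. Its *load* and *backlog* are
$$L(y)=\max_u\sum_{c\in\mathcal N(u)}y_{uc},\qquad W(y)=\max_u\sum_{c\in\mathcal N(u)}\|y_c\|_\infty .$$
We set
$$\Gamma=\Gamma(G,r)=\max_y\ \min\left\{1,\ \frac r{L(y)},\ \sqrt{\frac r{W(y)}}\right\}.$$

To interpret this, suppose each item is to be explored with probability about $\gamma$, with user $v$ supplying a fraction $y_{vc}$ of that probability. This uses up to $\gamma L$ slots per visit. It also takes time about $\gamma\|y_c\|_\infty$, so a visitor finds up to about $\gamma W$ items still waiting. Showing each of these blindly with probability $\gamma$ uses $\gamma^2W$ slots.

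For fixed $\theta$, the condition $\Gamma\ge\theta$ is a linear feasibility problem. By the max-flow min-cut theorem and integrality of flows,
$$\rho:=\min_yL(y)=\max_{\emptyset\ne S\subseteq N_C}\frac{|S|}{|\mathcal N(S)|},\qquad d^*=\lceil\rho\rceil. \tag{1}$$

**Proposition 1.** *For every graph,*
$$\max\left\{\min\Big\{1,\frac r{Z_{\max}}\Big\},\ \min\Big\{1,\frac r\rho,\sqrt{\frac r\Delta}\Big\}\right\}\le\Gamma\le\min\left\{1,\frac r\rho,\sqrt{\frac r{Z_{\max}}}\right\}.$$

*Proof.* The uniform plan has $L=W=Z_{\max}$. A plan of minimum load has $L=\rho$ and $W\le\Delta$. Every plan has $L\ge\rho$, and has $W\ge Z_{\max}$ because $\|y_c\|_\infty\ge1/d_c$. ∎

The algorithm turns an optimal plan into a schedule using virtual queues. These run continuously, whether or not anyone visits.

> **Algorithm 1. LFExp: Exploration via Latest-First Stacks**
>
> 1. Fix a plan $y$ attaining $\Gamma$, and give each user $r$ stacks.
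> 2. When class $c$ posts an item, create a job of size $\Gamma y_{vc}/2$ for every $v$ with $y_{vc}>0$. Push it onto an independently and uniformly chosen stack of $v$.
> 3. Each stack serves its top job at unit speed and removes it on completion. Preempted jobs keep their progress, and jobs remain even if their item expires.
> 4. Call an item *pending* until its jobs have together received service $\Gamma/4$.
> 5. At each visit, choose one of three modes uniformly, and show only available neighboring items.
>    - **Explore:** show the items whose jobs are on top of the visitor's stacks.
>    - **Blind:** show $r$ uniformly chosen pending items, or all of them if there are fewer.
>    - **Exploit:** show the $r$ best explored items.

**Theorem 1.** *For all $G$, $r$ and $t$, we have $\gamma_{\rm tim}^{\rm LFExp}(t)\ge\Gamma/47$.*

**Remarks:**

- Together with Theorem 3 and Proposition 1, this shows that a constant ratio against timed values is possible exactly when $Z_{\max}=O(r)$.
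- The pair $(d^*,Z_{\max})$ does not determine the answer. Take $r=1$ and $n$ classes, each with a private user, and add $k$ hubs following every class, where $1\le k\le n$. Then $d^*=1$ and $Z_{\max}=n/(k+1)$. If a plan gives the private users at least half the total mass, then $W\ge n/2$. Otherwise $L\ge n/(2k)$. With Proposition 1, this gives
$$\Gamma=\Theta(\max\{n^{-1/2},k/n\}).$$
Holding $Z_{\max}=z$ fixed and increasing $k$ from $1$ to $z$ moves $\Gamma$ from order $z^{-1/2}$ to order $z^{-1}$.

*Proof Outline:* Given the postings and stacks, every non-pending item has been explored with probability $\Omega(\Gamma)$. Latest-first service keeps the expected number of pending items near any user below $2r/\Gamma$, so the blind mode covers the remaining items. Section 7.2 has the details.

## 3. The Indexed-Value Setting in the Long Run

At time $t$, the number of items a class has posted is uncertain by about $\sqrt t$. An indexed adversary therefore loses the ability to make the best item a very young one. A simpler policy then suffices.

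> **Algorithm 2. BLExp: Exploration via Balanced Latest Items**
>
> 1. Partition the classes into sets $M(v)\subseteq\mathcal N(v)$ of size at most $d^*$.
> 2. At each visit by $v$, choose one of two modes uniformly.
>    - **Explore:** pick $\min\{r,|M(v)|\}$ classes uniformly from $M(v)$, and show the newest available item of each.
>    - **Exploit:** show the $r$ best explored available neighboring items.

**Theorem 2.** *For all $G$, $r$ and $t\ge10\tau^2\Delta^2$,*
$$\gamma_{\rm ind}^{\rm BLExp}(t)\ge\frac1{1632}\min\Big\{1,\frac r{d^*}\Big\}.$$

**Remark:** In the single-hub example with $r=1$, the long-run ratio is thus constant against arbitrary indexed values. Against timed values it is $\Theta(n^{-1/2})$.

*Proof Outline:* If a class has at most $4\tau$ available items, each has a constant chance of having been its newest item for a constant time. The danger is that most of the optimal reward comes from classes in a burst. We exclude this by showing that a class's share of the optimal reward is subadditive in its items, and nearly invariant under shifts of the index. See Section 7.3.

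## 4. Converse Results

The following bounds hold for every graph, every $r$ and every algorithm $\mathcal A$.

**Timed Values:** The limit $\Gamma$ applies in every time window of length two.

**Theorem 3.** *For every $t_0\ge0$, we have $\inf_{t\in[t_0,t_0+2]}\gamma^{\mathcal A}_{\rm tim}(t)\le64\,\Gamma$.*

**Indexed Values:** Nearly the same limit applies while the streams are still synchronized. The makespan is a limit at all times from $\tau$ onward.

**Theorem 4.** *We have*
$$\inf_{0<t\le1}\gamma^{\mathcal A}_{\rm ind}(t)\le10\log_2(4\Delta)\,\ln(2e/\Gamma)\,\Gamma=O\big(\Gamma\log^2(2\Delta)\big).$$

**Theorem 5.** *For every $t\ge\tau$, we have $\gamma^{\mathcal A}_{\rm ind}(t)\le80\,r/d^*$.*

### 4.1. Proof Outlines of Converse Results

For Theorems 3 and 4, we run the algorithm with all values equal. It must still find almost every item with reasonable probability, since otherwise a large value could be hidden there. From the rates at which users first see items, we construct a plan with small load and small backlog.

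For Theorem 5, we draw values independently from class-dependent distributions. We tune these so that, on a densest set of classes, no class is an especially useful place to explore. The full proofs are in Appendix A.

## 5. Discussion and Extensions

The first three statements below are proved in Appendix B.

**Unequal Rates:** Let user $v$ visit at rate $\lambda_v\ge1$, and let class $c$ post at rate $\mu_c>0$. Theorems 1 and 3 hold with the same constants for
$$L(y)=\max_u\frac1{\lambda_u}\sum_{c\in\mathcal N(u)}\mu_cy_{uc},\qquad W(y)=\max_u\sum_{c\in\mathcal N(u)}\mu_c\max_v\frac{y_{vc}}{\lambda_v}.$$

**Values Set by the Clock:** Suppose an item's value may depend only on its own class and posting time. Theorem 3 then holds with the bound $32\,\Gamma\ln(2/\Gamma)$.

**Counting Visits:** Suppose that, as in BSS, we evaluate the $k$th visit to the system. Let the first visit treat all items as pending. Then LFExp guarantees $\Gamma/350$ for every $k$, even conditionally on the visitor's identity.

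**Limitations:** We do not know whether the logarithms in Theorem 4 are necessary. Our converses concern the worst user, and say nothing about the average over users. Our algorithms also use the graph, which the infinite-horizon policy of BSS does not need to preprocess.

## 6. Related Work

**Recommendation on Access Graphs:** The closest work is BSS. We take from it the model, balanced partitions, the preference for recent items, and the random choice between exploration and exploitation. Two proof ideas also come from there: bounding the chance that each top item is shown, and hiding a valuable item to obtain a converse. We know of no published improvement of its infinite-horizon guarantee, and of no converse for that model.

**Short-Lived and Structured Content:** Mortal bandits (Chakrabarti et al. 2008) and short-lived high-volume bandits (Jia et al. 2023) treat expiring items with values drawn from a prior, without an access graph. Bresler et al. (2014) and Karzand and Bresler (2025) study online collaborative filtering with latent types. Our values have no such structure.

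**Queueing and Freshness:** Lemma 1 is the classical sojourn-time bound for preemptive last-come first-served queues (see Harchol-Balter 2013). This discipline is also known to keep status updates fresh (Kaul et al. 2012, Bedewy et al. 2019). In those models a new update supersedes an old one, whereas here any item may be the best.

**Matrix Scaling:** The weights in the proof of Theorem 5 come from the standard convex argument for matrix scaling. See Sinkhorn and Knopp (1967) for the scaling problem, and Agrawal et al. (2018) for its use in allocation. We realize the weights through the familiar exponential-race form of Luce's choice model.

## 7. Proofs of Competitive-Ratio Guarantees

We use the Mecke formula (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\Pi$ of intensity $\nu$ and measurable $h\ge0$, it states that
$$\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb E\,h(x,\Pi+\delta_x)\,\nu(dx).$$
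We also use $1-e^{-x}\ge x/(1+x)$ for $x\ge0$.

### 7.1. A Preliminary Lemma

**Lemma 1.** *Suppose a unit-speed stack receives compound Poisson work at mean rate at most $1/2$. A job of size $x$ pushed at a given time stays for expected time at most $2x$.*

*Proof.* Let $X(a)$ be the work pushed during the next $a$ time units. The job leaves after time $T=\inf\{a:a\ge x+X(a)\}$. Thus $T\wedge a\le x+X(T\wedge a)$ for every $a$. Optional stopping gives $\mathbb EX(T\wedge a)\le\frac12\mathbb E[T\wedge a]$. Hence $\mathbb E[T\wedge a]\le2x$, and we let $a\to\infty$. ∎

### 7.2. Performance Analysis: Timed Values

*Proof of Theorem 1.* Each stack receives work at rate at most $\Gamma L(y)/(2r)\le1/2$. Insert an item of class $c$ at any given time. By Lemma 1, its job at $v$ has a sojourn time $T_v$ with $\mathbb ET_v\le\Gamma y_{vc}$.

Let $A_c$ be the time for which this item is pending. Its law does not depend on the posting time, since only later jobs affect it. The item's jobs have total size $\Gamma/2$. So while it is pending, its unfinished jobs carry more than half the mass of $y_c$. Integrating over time gives $A_c/2\le\sum_vy_{vc}T_v$, and therefore
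$$\mathbb EA_c\le2\Gamma\sum_vy_{vc}^2\le2\Gamma\|y_c\|_\infty .$$

Fix $(u,t)$, and let $P$ be the number of available pending items neighboring $u$. By the Mecke formula,
$$\mathbb EP\le\sum_{c\in\mathcal N(u)}\int_0^t\mathbb P[A_c>a]\,da\le2\Gamma W(y)\le\frac{2r}\Gamma .$$
Hence $P\le13r/\Gamma$ with probability at least $11/13$.

Condition on all postings and stack choices, and suppose this event holds. The conditioning fixes the values, $R^*(u,t)$ and the evolution of every stack. It does not affect the visits or their modes. Let $i$ be one of the best $r$ available items for $u$.

- If $i$ is pending, the blind mode shows it with probability at least $\frac13\min\{1,r/P\}\ge\Gamma/39$.
- Otherwise, the times that $i$ spent on top of stacks before $t$ sum to at least $\Gamma/4$, and it was available throughout. It has at most one job per user. Exploring visits of different users form independent Poisson processes of rate $1/3$. So $i$ has been explored with probability at least $1-e^{-\Gamma/12}\ge\Gamma/13$. The exploit mode then shows it, which gives probability at least $\Gamma/39$ overall.

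By linearity, the conditional expected ratio is at least $\Gamma/39$. Finally, $\frac{11}{13}\cdot\frac1{39}\ge\frac1{47}$. ∎

### 7.3. Performance Analysis: Indexed Values

Fix indexed values, a user $u$ and a time $t>\tau$. Let $K_c$ and $n_c$ count the postings of class $c$ in $[0,t-\tau]$ and $(t-\tau,t]$. These variables are all independent, and the available items of class $c$ have indices $K_c+1,\dots,K_c+n_c$.

For $c\in\mathcal N(u)$, let $\psi_c$ be the fraction of $R^*(u,t)$ contributed by class $c$, with $\psi_c=0$ if $n_c=0$. Put $\varepsilon=1/(2\sqrt{t-\tau})$.

**Lemma 2.** *We have $\mathbb E[\psi_c\mathbf 1_{\{n_c\le4\tau\}}]\ge(\mathbb E\psi_c-3\tau\varepsilon)/12$.*

*Proof.* Fix the available items of the other classes. Let $\psi(A)$ be the share of class $c$ when its available items have index set $A$. This function has two properties.

- It is monotone. Enlarging $A$ can only raise $R^*$, and can only lower the contribution of the other classes.
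- It is subadditive. An item of $A$ that is in the top $r$ when $A\cup B$ is present remains there when only $A$ is present, and $R^*$ is then no larger. The same holds for $B$.

Write $K=K_c$ and $\mu=t-\tau$. Since $\mathbb P[K+1=k]=(k/\mu)\mathbb P[K=k]$, the total variation distance between $K$ and $K+1$ is $\frac12\mathbb E|1-K/\mu|\le\varepsilon$. The distance between $K$ and $K+j$ is thus at most $j\varepsilon$.

Let $\phi(n)=\mathbb E[\psi_c\mid n_c=n]$, which is nondecreasing, and let $m=\lfloor\tau\rfloor$. Cover $\{K+1,\dots,K+n\}$ by $j=\lceil n/m\rceil$ consecutive blocks of length $m$. The two properties and the shift estimate give
$$\phi(n)\le\sum_{l=0}^{j-1}\big(\phi(m)+lm\varepsilon\big)\le\Big(\frac nm+1\Big)\Big(\phi(m)+\frac{n\varepsilon}2\Big).$$
Average over $n_c\sim{\rm Poisson}(\tau)$. Since $\tau/m\le2$ and $\tau\ge1$, we obtain $\mathbb E\psi_c\le3\phi(m)+3\tau\varepsilon$.

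A Poisson variable with integer mean $m$ has median $m$ (Choi 1994), so $\mathbb P[n_c\ge m]\ge1/2$. Markov's inequality gives $\mathbb P[n_c>4\tau]\le1/4$. Hence $\mathbb E[\psi_c\mathbf 1_{\{n_c\le4\tau\}}]\ge\phi(m)/4$, and the lemma follows. ∎

*Proof of Theorem 2.* Put $p=\min\{1,r/d^*\}$. Each class is picked for exploration according to a Poisson process of rate at least $p/2$, independent of the postings.

Condition on all the $K_c$ and $n_c$. This fixes the available values, while the posting times in the window remain uniform order statistics. The time before $t$ during which a given available item of $c$ is the newest in its class is one of the resulting spacings. If $n_c\le4\tau$, this spacing is at least $1/8$ with probability
$$\Big(1-\frac1{8\tau}\Big)^{n_c}\ge\frac12 .$$
The item is then explored before $t$ with probability at least $\frac12(1-e^{-p/16})\ge p/34$. If it is among the top $r$ for $u$, it is shown to her with probability at least $p/68$.

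Let $q$ be the probability that $u$ has no available item, so that $\sum_c\mathbb E\psi_c=1-q$. By Lemma 2,
$$\mathbb E\Big[\frac R{R^*}\Big]\ge q+\frac p{68}\sum_{c\in\mathcal N(u)}\mathbb E[\psi_c\mathbf 1_{\{n_c\le4\tau\}}]\ge\frac p{816}(1-3\tau\Delta\varepsilon).$$
For $t\ge10\tau^2\Delta^2$ we have $t-\tau\ge9\tau^2\Delta^2$, and so $3\tau\Delta\varepsilon\le1/2$. ∎

## Appendix A. Converse Results

The *null run* of an algorithm is its run when every value is $1$. Suppose instead that certain *special* items have value $\Lambda>1$, and that each special item posted by time $t$ is available to $u$ at $t$. Use the same postings, visits and coins in both runs. The two runs make the same choices up to and including the first showing of a special item. If a special item exists but none is shown to $u$, her ratio is at most $r/\Lambda$. Hence
$$\mathbb E\Big[\frac{R(u,t)}{R^*(u,t)}\Big]\le\mathbb P[\text{no special item is posted by }t]+\mathbb P[\text{the null run shows a special item}]+\frac r\Lambda, \tag{2}$$
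where showings are counted up to and including the inserted visit $(u,t)$.

We may randomize the values in a converse, since the ratio is an infimum over them.

### A.1. Upper Bound: Timed Values

*Proof of Theorem 3.* Let $\gamma$ be the infimum in the statement. Assume $\gamma>0$, and put $\eta=\gamma/4$.

Insert into the null run an item of class $c$ at time $s\in[t_0,t_0+1]$. For $0\le a<1$, define:

- $F_c(s,a)$, the probability that it is shown before time $s+a$;
- $g_{vc}(s,a)$, the probability that it is first shown at an inserted visit $(v,s+a)$.

Let $I_t=[t_0,t_0+1]\cap(t-1,t]$. The Mecke formula, applied to visits and to postings respectively, gives
$$F_c(s,a)=\sum_{v\in\mathcal N(c)}\int_0^ag_{vc}(s,a')\,da',\qquad\sum_{c\in\mathcal N(u)}\int_{I_t}g_{uc}(s,t-s)\,ds\le r. \tag{3}$$

**Few items are neglected.** Fix $u$ and $t\in[t_0,t_0+2]$. Define
$$B=\{(c,s)\in\mathcal N(u)\times I_t:\ F_c(s,t-s)+g_{uc}(s,t-s)<\eta\},$$
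and let $\beta$ be its total length. We claim that $\eta\beta\le2$.

Assume $\beta>0$. Put $m=\lceil\beta/2\rceil$, draw $J$ uniformly from $\{1,\dots,m\}$, and make the $J$th posting in $B$ special. For each $J$, these are timed values.

The number of postings in $B$ is ${\rm Poisson}(\beta)$. By Chebyshev's inequality, it is less than $m$ with probability at most $4/\beta$. By the Mecke formula, the null run shows at most $\eta\beta$ of these postings in expectation. So it shows the special one with probability at most $\eta\beta/m\le2\eta$.

Letting $\Lambda\to\infty$ in (2) gives $4\eta\le4/\beta+2\eta$, which proves the claim.

**Exploration is prompt.** Outside $B$ we have $(\eta-F_c)_+\le g_{uc}$, and on $B$ we have $(\eta-F_c)_+\le\eta$. Therefore
$$\sum_{c\in\mathcal N(u)}\int_{I_t}\big(\eta-F_c(s,t-s)\big)_+\,ds\le r+2\le3r. \tag{4}$$
Let $\bar F_c(a)$ and $\bar g_{vc}(a)$ be the averages over $s\in[t_0,t_0+1]$. Integrate (4) and the inequality in (3) over $t\in[t_0,t_0+2]$. Using convexity of $x\mapsto(\eta-x)_+$, we obtain, for every $u$,
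$$\sum_{c\in\mathcal N(u)}\int_0^1(\eta-\bar F_c(a))_+\,da\le6r,\qquad\sum_{c\in\mathcal N(u)}\int_0^1\bar g_{uc}(a)\,da\le2r. \tag{5}$$

By (3), $\bar F_c$ is continuous and nondecreasing, with $\bar F_c(0)=0$. Call $c$ *served* if $\bar F_c$ reaches $\eta/2$ in $[0,1)$, and let $a_c$ be the first such age. Otherwise put $a_c=1$. The first bound in (5) gives
$$\sum_{c\in\mathcal N(u)}a_c\le\frac{12r}\eta. \tag{6}$$

**Constructing a plan.** For a served class, put
$$y_{vc}=\frac2\eta\int_0^{a_c}\bar g_{vc}(a)\,da .$$
These entries sum to $1$ by (3). For any other class, take $y_c$ uniform. In both cases $\|y_c\|_\infty\le2a_c/\eta$, so (6) gives $W(y)\le24r/\eta^2$.

Served classes put load at most $4r/\eta$ on any user, by (5). Each user has at most $12r/\eta$ unserved classes, by (6). Thus $L(y)\le16r/\eta$, and $\Gamma\ge\eta/16=\gamma/64$. ∎

### A.2. Upper Bound: Indexed Values at Early Times

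*Proof of Theorem 4.* Let $\gamma$ be the infimum in the statement. We may assume $\gamma\ge\Gamma$. Put
$$b=\ln\frac2\gamma,\qquad\eta=\frac\gamma{2(b+1)},\qquad\ell=\lceil\log_2\Delta\rceil+1,\qquad\mathcal T=\{1,\tfrac12,\dots,2^{1-\ell}\}.$$

Consider the first item of class $c$ in the null run. Let $F_c(t)$ be the probability that it is shown before $t$. Let $g_{vc}(t)$ be the probability that it is first shown at an inserted visit $(v,t)$. For $t\le1$,
$$F_c(t)=\sum_{v\in\mathcal N(c)}\int_0^tg_{vc}(s)\,ds,\qquad g_{vc}(t)\le t,\qquad\sum_{c\in\mathcal N(v)}g_{vc}(t)\le r. \tag{7}$$
The middle bound holds because the item must have been posted.

Call $c\in\mathcal N(u)$ *neglected* at $(u,t)$ if $F_c(t)+g_{uc}(t)<\eta t$. Suppose there are at least $k=\lceil b/t\rceil$ such classes. Choose $k$ of them and make their first items special; these are indexed values. The first term of (2) is $e^{-kt}\le\gamma/2$. The second is strictly less than $k\eta t\le\gamma/2$, and does not depend on $\Lambda$. This is a contradiction for large $\Lambda$. So at most $b/t$ classes are neglected.

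Let $a_c$ be the least $t\in\mathcal T$ with $F_c(t)\ge\eta t/2$, and put $a_c=2$ if there is none. If $t\in\mathcal T$ and $a_c>t$, then either $c$ is neglected or $g_{uc}(t)>\eta t/2$. Hence
$$\big|\{c\in\mathcal N(u):a_c>t\}\big|\le\frac bt+\frac{2r}{\eta t}\le\frac{3r}{\eta t}. \tag{8}$$
Since $a_c=2^{1-\ell}+\sum_{t\in\mathcal T,\,t<a_c}t$, it follows that
$$\sum_{c\in\mathcal N(u)}a_c\le1+\frac{3\ell r}\eta\le\frac{4\ell r}\eta .$$

If $a_c\le1$, put $y_{vc}=F_c(a_c)^{-1}\int_0^{a_c}g_{vc}(s)\,ds$. Otherwise take $y_c$ uniform. By (7), this is a plan with $\|y_c\|_\infty\le a_c/\eta$. So $W(y)\le4\ell r/\eta^2$.

For each $t\in\mathcal T$, the classes with $a_c=t$ put load at most $\frac2{\eta t}\cdot rt=2r/\eta$ on any user. Those with $a_c=2$ contribute at most $3r/\eta$, by (8). So $L(y)\le5\ell r/\eta$.

We conclude that $\Gamma\ge\eta/(5\ell)$, that is, $\gamma\le10\ell\ln(2e/\gamma)\,\Gamma$. Now use $\gamma\ge\Gamma$ and $\ell\le\log_2(4\Delta)$. The final estimate in the theorem holds because $\Gamma\ge1/\Delta$, by Proposition 1. ∎

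### A.3. Upper Bound: Indexed Values in the Long Run

*Proof of Theorem 5.* If $\rho<1$, then $d^*=1$ and the claim is trivial. Otherwise $d^*\le2\rho$, so it suffices to prove the bound $40r/\rho$. Let $S$ attain the maximum in (1). Write $U=\mathcal N(S)$ and $S_u=S\cap\mathcal N(u)$.

**Choosing weights.** Let $y$ have load $\rho$. The classes in $S$ place total mass $\rho|U|$ on $U$, so $\sum_{c\in S_u}y_{uc}=\rho$ for every $u\in U$. For $x\in\mathbb R^S$, define
$$\Phi(x)=\sum_{u\in U}\ln\sum_{c\in S_u}e^{x_c}-\frac1\rho\sum_{c\in S}x_c .$$
The logarithm for $u$ is at least $\max_{c\in S_u}x_c\ge\rho^{-1}\sum_{c\in S_u}y_{uc}x_c$. Summing shows that $\Phi\ge0$.

Hence $\Phi(x)+\rho^{-1}\sqrt{1+\|x\|_2^2}$ attains its minimum, and at a minimizer $\|\nabla\Phi\|_2\le1/\rho$. At that point put $w_c=e^{x_c}$ and $\pi_{uc}=w_c/\sum_{c'\in S_u}w_{c'}$. Then
$$\sum_{c\in S_u}\pi_{uc}=1\quad(u\in U),\qquad\sum_{u\in\mathcal N(c)}\pi_{uc}\le\frac2\rho\quad(c\in S). \tag{9}$$

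**Choosing values.** For each $c\in S$ and each item index, draw in advance an independent exponential variable $\xi$ of rate $w_c$. Give that item value $e^{\Lambda/\xi}$. All other items have value $1$.

For $u\in U$, call the items of $S_u$ available at $t$ her *candidates*. Give a candidate of class $c$ weight $\pi_{uc}$, and call the candidate with least $\xi$ the *winner*.

If a winner exists and is not shown to $u$, her ratio is at most $r$ times the quotient of her second-highest and highest available values. This quotient does not depend on the algorithm, and its expected contribution vanishes as $\Lambda\to\infty$. It thus suffices to bound the probability $p_u$ that there is no winner, or that the winner is shown at or before the visit $(u,t)$.

**Finding the winner.** Let $X_u$ be the total weight of the candidates. Let $Y_u$ be the weight of those shown at or before the visit $(u,t)$.

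Condition on postings, visits and coins, and reveal values one at a time as items are first shown. The unrevealed variables $\xi$ remain independent exponentials. So a newly shown candidate of weight $\pi$ is the winner with conditional probability at most $\pi/D$, where $D$ is the weight of the candidates unrevealed just before it.

The steps with $D\ge\tau/4$ therefore find the winner with total probability at most $4\,\mathbb EY_u/\tau$. A step with $D<\tau/4$, or the absence of candidates, implies $X_u<\tau/2$ or $Y_u>\tau/4$.

By (9), $X_u$ has mean $\tau$ and variance $\tau\sum_c\pi_{uc}^2\le2\tau/\rho$. The Chebyshev and Markov inequalities give
$$p_u\le\frac8\rho+\frac8\tau\,\mathbb EY_u .$$

Before time $t$, candidates can be shown only at visits by $U$ during $(t-\tau,t)$. These visits show at most $r\tau|U|$ items in expectation, and by (9) each item adds at most $2/\rho$ to $\sum_uY_u$. The inserted visit $(u,t)$ adds at most $2r/\rho$ to $Y_u$. Thus the average of $\mathbb EY_u$ over $U$ is at most $4r\tau/\rho$.

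The average of $p_u$ is therefore at most $8/\rho+32r/\rho\le40r/\rho$, for every $\Lambda$. ∎

## Appendix B. Proofs of the Extensions

**Unequal Rates.** In LFExp, run the stacks of $v$ at speed $\lambda_v$. Their utilization is still at most $1/2$, and Lemma 1 gives $\mathbb ET_v\le\Gamma y_{vc}/\lambda_v$. Hence $\mathbb EP\le2\Gamma W(y)$ as before. Each unit of service still produces $1/3$ of an exploring visit in expectation, so the rest of Section 7.2 applies.

In Appendix A.1, weight lengths and sums over classes by $\mu_c$, and multiply the $v$th term in the identity of (3) by $\lambda_v$. For served classes, put $y_{vc}=(2\lambda_v/\eta)\int_0^{a_c}\bar g_{vc}$. Then $y_{vc}/\lambda_v\le2a_c/\eta$. Unserved classes satisfy $y_{vc}/\lambda_v\le1=a_c$, since $\lambda_v\ge1$. The bounds on $L$ and $W$ are unchanged. ∎

**Values Set by the Clock.** In Appendix A.1, take $b=\ln(2/\gamma)$ and $\eta=\gamma/(2b)$. If $\beta>b$, choose a subset of $B$ of length $b$ and make every posting in it special. The first term of (2) is $\gamma/2$ and the second is strictly less than $b\eta=\gamma/2$, a contradiction for large $\Lambda$. So $\eta\beta\le1/2$, and the remaining steps give $\Gamma\ge\eta/16$. Thus $\gamma\le32\,\Gamma\ln(2/\gamma)$. This proves the claim when $\gamma\ge\Gamma$, and the other case is trivial. ∎

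**Counting Visits.** The first visitor has in expectation at most $n_C/n_U\le\rho\le r/\Gamma$ available items. By Jensen's inequality for $x\mapsto r/(r+x)$, the blind mode gives her a ratio of at least $\Gamma/6$.

For $k\ge2$, condition on the identity and the time $T$ of the $k$th visit. These are independent of the postings and stacks, so the bound on $\mathbb EP$ persists. By Markov's inequality, $n_UT\le4(k-1)$ with probability at least $1/2$. The earlier visits, taken unordered, are independent and uniform on $N_U\times[0,T]$. On this event, a non-pending available item has therefore been explored with probability at least
$$1-\exp\Big(-\frac{(k-1)\Gamma}{12\,n_UT}\Big)\ge\frac\Gamma{49}.$$
The argument of Section 7.2 now gives a ratio of at least $\frac12\cdot\frac{11}{13}\cdot\frac\Gamma{147}\ge\frac\Gamma{350}$. ∎
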